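\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\artanh}{artanh}

\title{The balanced Szarek inequality in high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every sufficiently large $d$, we find the best dimension-free constant in the $L_2$-$L_1$ moment comparison for polynomials of degree at most $d$ on the middle slice of $\{-1,1\}^n$. The constant is $\binom{2d+1}{d}^{1/2}$. It is valid for coefficients in any normed space, and it is attained only when $n=2d+2$. In particular, the best constants grow with exponential base exactly $2$, which is strictly larger than the base on the whole cube.
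\end{abstract}

\section{Introduction}

Szarek's inequality \cite{Szarek} says that $\|f\|_2\le\sqrt2\,\|f\|_1$ for every linear form $f$ in independent random signs. Ivanisvili and Xie \cite{IX} study two separate extensions of it. In one, the linear form becomes a polynomial of degree $d$, and the object of interest is the exponential growth rate of the constant. In the other, the form stays linear, but the signs are conditioned to sum to zero.

We ask what happens when both changes are made. \emph{What is the best constant for polynomials of degree $d$ in balanced signs, and can a single linear constraint change its exponential growth rate?} We have not found this question in the literature. We determine the constant exactly for all large $d$, and show that the rate does change.

The next two subsections state the results and discuss earlier work. Section~\ref{proofs} contains the proofs.

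\subsection{The optimal constant on the middle slice}

For even $n$, give
\[
\Omega_n:=\Bigl\{x\in\{-1,1\}^n:\ \sum_{i=1}^n x_i=0\Bigr\}
\]
the uniform probability measure. Let $(X,|\cdot|)$ be a normed space. A function $f:\Omega_n\to X$ has degree at most $d$ if it is the restriction of a multilinear polynomial of degree at most $d$ with coefficients in $X$. Put $\|f\|_p:=(\E|f|^p)^{1/p}$ and
\[
B_d:=\sup\Bigl\{\frac{\|f\|_2}{\|f\|_1}:\ n\text{ even},\ f:\Omega_n\to\mathbb R,\ f\ne0,\ \deg f\le d\Bigr\}.
\]

On the whole cube, let $C_*$ be the least number for which $\|f\|_2\le C_*^d\|f\|_1$ holds for all real $f$ of degree at most $d$, in all degrees and dimensions. Hypercontractivity gives $C_*\le e$. Eskenazis and Ivanisvili \cite{EI} lowered this to $2.69\ldots$, and the bounds recorded in \cite[Theorem~2]{IX} are
\[
\sqrt3\le C_*\le2.408\ldots.
\]
A fixed number of coordinates of $\Omega_n$ become independent as $n\to\infty$, so every upper bound on $B_d$ also holds on the cube.

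On the slice, Khintchine inequalities for linear forms were studied by Spektor \cite{Spektor}. The sharp $L_2$-$L_1$ constant for linear forms on $\Omega_n$, $n\ge4$, is $\sqrt{2(n-1)/(n-2)}$ by \cite[Theorem~3]{IX}. Its largest value is $\sqrt3$, at $n=4$. In higher degree, the logarithmic Sobolev inequality of Lee and Yau \cite{LeeYau} (see also \cite{Salez}) gives $B_d\le C^d$ for some absolute constant $C$. The related problem of bounding from below the support of a polynomial on a slice is treated by Amireddy, Behera, Srinivasan and Sudan \cite{ABSS}.

\begin{theorem}[Balanced Szarek inequality in high degree]\label{main}
There is an absolute constant $d_0$ with the following property. If $d\ge d_0$, $n$ is even, $X$ is a normed space and $f:\Omega_n\to X$ has degree at most $d$, then
\begin{equation}\label{eq:main}
\|f\|_2\le\binom{2d+1}{d}^{1/2}\|f\|_1 .
\end{equation}
A nonzero such $f$ gives equality if and only if $n=2d+2$ and $f$ is supported on a pair of antipodal points. Consequently,
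\[
B_d=\binom{2d+1}{d}^{1/2}\quad\text{for }d\ge d_0,
\qquad\text{and}\qquad
\lim_{d\to\infty}B_d^{1/d}=2 .
\]
\end{theorem}

\begin{remark}\label{example}
For every $d\ge1$, the polynomial
\[
\prod_{i=1}^{d+1}(1+x_i)+(-1)^d\prod_{i=1}^{d+1}(1-x_i)
\]
has degree at most $d$, because its top terms cancel. On $\Omega_{2d+2}$ it is nonzero at exactly two of the $2\binom{2d+1}{d}$ points, with the same absolute value at both. So it gives equality in \eqref{eq:main}. For $d=1$ it is $2(x_1+x_2)$, the extremizer in \cite{IX}.
\end{remark}

Since $B_d$ is nondecreasing, it follows that $B_d$ is within absolute constant factors of $2^dd^{-1/4}$ for all $d\ge1$. We have not computed $d_0$, and we do not know whether one can take $d_0=1$.

\subsection{Slices of larger dimension}

The growth rate $2$ can occur only when $n$ is close to $2d$ or smaller. Proving this is the main step towards Theorem~\ref{main}.

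\begin{theorem}\label{gap}
For every $\lambda>2$ there are $C_\lambda<\infty$ and $\beta_\lambda<2$ such that
\[
\|f\|_2\le C_\lambda\,\beta_\lambda^{\,d}\,\|f\|_1
\]
whenever $d\ge1$, $n\ge\lambda d$ is even, $X$ is a normed space and $f:\Omega_n\to X$ has degree at most $d$.
\end{theorem}

The proof needs a bound on the cube with base less than $2$. Lemma~\ref{cube} supplies $C_*\le1.96$, which we have not tried to optimize. Together with Theorem~\ref{main}, it shows that balancing the signs strictly increases the growth rate.

As in \cite{EI}, we apply to $f$ a family of averaging operators that depend polynomially on their parameters, and recover $f$ by extrapolation. Our operators are built from $f$ itself. We sort the coordinates into classes by their conditional bias under the measure proportional to $|f|^2$, and flip a prescribed number of coordinates in each class. This is a discrete relative of the adapted drifts used to represent Gaussian entropy (see \cite{Lehec}), and we analyze it by the method of types \cite{Csiszar}. When $d/n$ is small, we use instead the random subcubes of the slice that appear in \cite{ABSS}.

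\section{Proofs}\label{proofs}

On the slice we write $n=2k$. The letter $C$ denotes absolute constants, unless a dependence is indicated. Let
\[
I(t):=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)},\qquad |t|\le1 .
\]
This function is even and convex, and $t^2/2\le I(t)\le t^2\log2$. For $N\ge1$ and $0\le j\le N$ we have the standard estimate
\begin{equation}\label{eq:binom}
\frac1{\sqrt{2N}}\,2^Ne^{-NI(1-2j/N)}\le\binom Nj\le2^Ne^{-NI(1-2j/N)};
\end{equation}
see \cite[Chapter~10, Lemma~7]{MS}.

\subsection{Proof of Theorem~\ref{main}}

We deduce Theorem~\ref{main} from Theorem~\ref{gap}. The first lemma is the symmetrization of Minsky and Papert \cite{MP}.

\begin{lemma}[Symmetrization]\label{symm}
Let $f$ be a multilinear polynomial of degree at most $d$, let $x\in\{-1,1\}^n$, and let $A_1,\dots,A_r\subseteq[n]$ be disjoint. Obtain $y$ from $x$ by flipping a uniformly random $j_e$-element subset of each $A_e$, independently. Then, for integers $0\le j_e\le|A_e|$, the average $\E f(y)$ is a polynomial in $(j_1,\dots,j_r)$ of total degree at most $d$.
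\end{lemma}

\begin{proof}
The value $f(y)$ is a multilinear polynomial of degree at most $d$ in the indicators of the flips. The probability that $h$ given elements of $A_e$ are all flipped is $\binom{j_e}h/\binom{|A_e|}h$, which is a polynomial of degree $h$ in $j_e$.
\end{proof}

We will use Lagrange extrapolation to $0$ from the nodes $b,b+1,\dots,M-b$, where $1\le b\le M/2$. The coefficient of the node $j$ has absolute value
\begin{equation}\label{eq:lagrange}
\prod_{\substack{b\le i\le M-b\\ i\ne j}}\frac i{|i-j|}
=\frac bj\cdot\frac{(M-b)!}{b!\,(j-b)!\,(M-b-j)!}
\le\binom jb\binom{M-b}j .
\end{equation}

\begin{lemma}[Largest value]\label{largest}
Let $f:\Omega_{2k}\to X$ have degree at most $d\le k$, and let $b=\lfloor(k-d)/2\rfloor$. Then
\[
\max_x|f(x)|\le\binom kb^{-1}\sum_{y\in\Omega_{2k}}|f(y)| .
\]
\end{lemma}

\begin{proof}
We may assume $b\ge1$. Fix $x$, and let $P_x(j)$ be the average of $f$ over the $\binom kj^2$ points of $\Omega_{2k}$ at Hamming distance $2j$ from $x$. These points arise by flipping $j$ positive and $j$ negative coordinates. By Lemma~\ref{symm}, $P_x$ is a polynomial of degree at most $d\le k-2b$. Hence \eqref{eq:lagrange} gives
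\[
|f(x)|=|P_x(0)|\le\sum_{j=b}^{k-b}\binom jb\binom{k-b}j|P_x(j)| .
\]
Vandermonde's identity $\sum_i\binom ji\binom{k-j}i=\binom kj$ shows that
\[
\binom kb\binom jb\binom{k-b}j=\binom kj\binom jb\binom{k-j}b\le\binom kj^2,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $f\ne0$. In the first three cases we use $\|f\|_2^2\le\|f\|_\infty\|f\|_1$.

\emph{Case $k\le d$.} Here $\|f\|_\infty\le\binom{2k}k\|f\|_1<\binom{2d+1}d\|f\|_1$, so \eqref{eq:main} is strict.

\emph{Case $k=d+1$.} The $k$th finite difference of $P_x$ vanishes. If $2j(x,y)$ denotes the Hamming distance, this says that
\begin{equation}\label{eq:relation}
\sum_y(-1)^{j(x,y)}\binom k{j(x,y)}^{-1}f(y)=0 .
\end{equation}
Hence $2|f(x)|\le\sum_y|f(y)|$ for every $x$. That is, $\|f\|_\infty\le\binom{2d+1}d\|f\|_1$, and \eqref{eq:main} follows. Since $\binom kj>1$ for $0<j<k$, equality forces $f$ to be supported on some pair $\{x,-x\}$. Conversely, for such an $f$ the relation \eqref{eq:relation} gives $f(-x)=(-1)^df(x)$, so equality holds. Such functions exist by Remark~\ref{example}.

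\emph{Case $d+2\le k<16d/15$.} The number $b$ in Lemma~\ref{largest} satisfies $1\le b<k/32$ and $k\le d+1+2b$. Therefore
\[
\binom kb\ge(k/b)^b>32^b\ge2\cdot16^b,
\qquad
\binom{2k}k\le16^b\binom{2d+2}{d+1}=2\cdot16^b\binom{2d+1}d .
\]
The lemma gives $\|f\|_\infty<\binom{2d+1}d\|f\|_1$, so \eqref{eq:main} is strict.

\emph{Case $k\ge16d/15$.} Apply Theorem~\ref{gap} with $\lambda=32/15$. Since $\binom{2d+1}d\ge4^d/(d+1)$, the inequality \eqref{eq:main} is strict once $d$ exceeds an absolute constant. This is the only case in which $d$ must be large.
\end{proof}

\subsection{Proof of Theorem~\ref{gap}}

We first prove a weighted extrapolation inequality for polynomials on a box of integers. We then construct the averaging operators to which it applies. These two tools handle the cube, and the slice when $d$ is proportional to $n$. Finally, we transfer the bound from the cube to slices with small $d/n$.

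\subsubsection{Extrapolation from integer points}

Let $\chi(s):=s\log s$, with $\chi(0)=0$. For $|t|\le\alpha\le1$ put
\[
W(\alpha,t):=\tfrac12\bigl[\chi(1+\alpha)-\chi(1-\alpha)-\chi(\alpha+t)-\chi(\alpha-t)\bigr],
\]
and for $|t|\le1$ define
\[
\Psi(t):=\min_{|t|\le\alpha\le1}\bigl(\alpha\log2-W(\alpha,t)\bigr),
\qquad
R(t):=t^2-\frac12+I(t^2)-\frac{t^4}2 .
\]
The right side of \eqref{eq:lagrange} is a trinomial coefficient. The bound $N!/\prod N_i!\le N^N/\prod N_i^{N_i}$, where $N=\sum N_i$, gives
\begin{equation}\label{eq:trinomial}
\binom jb\binom{M-b}j\le e^{MW(1-2b/M,\,1-2j/M)}\le2^{M-2b}e^{-M\Psi(1-2j/M)} .
\end{equation}

\begin{lemma}[Properties of $\Psi$]\label{psi}
The function $\Psi$ is even and continuous, $|\Psi|\le\log2$, and $\Psi(t)\ge t^2-0.482$. Moreover, $\Psi(1)=R(1)=\log2$, and $\Psi(t)>R(t)$ for $|t|<1$.
\end{lemma}

\begin{proof}
For $|t|<1$, the derivative $\partial_\alpha W=\frac12\log\frac{1-\alpha^2}{\alpha^2-t^2}$ decreases from $+\infty$ to $-\infty$. So the minimum is attained at $\alpha=\sqrt{(1+4t^2)/5}$, and this is also true for $|t|=1$. Thus $\Psi$ is even and continuous, with
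\[
\Psi(0)=-\log\frac{1+\sqrt5}2>-0.482,\qquad\Psi(1)=\log2=R(1).
\]
With this $\alpha$ and $u=t^2<1$, differentiation gives
\[
\Psi'(t)=\artanh\frac t\alpha,\qquad\Psi''(t)=\frac1{1-u}\sqrt{\frac5{1+4u}} .
\]
On $[0,1]$ we have $(1-u)^2(1+4u)\le125/108<5/4$. Hence $\Psi''\ge2$, which proves $t^2-0.482\le\Psi(t)\le\log2$.

If $u\le1/2$, then $I(u)-u^2/2\le(\log2-\frac12)u^4<0.013$, so $R(t)<t^2-0.487<\Psi(t)$. If $1/2\le u<1$, then
\[
R''(t)=2+2(\artanh u-u)+\frac{4u^3}{1-u^2},
\]
and therefore
\[
(1-u)R''(t)\ge2(1-u)+\frac{4u^3}{1+u}>1.3>\sqrt{5/3}\ge(1-u)\Psi''(t).
\]
To check the second inequality, multiply by $1+u$ and put $u=\frac12+v$. It becomes $0.05-0.3v+4v^2+4v^3>0$, which holds for $v\ge0$ because the quadratic part has negative discriminant. So $\Psi-R$ is concave on $[1/\sqrt2,1]$. It is positive at the left endpoint and zero at the right endpoint, which completes the proof.
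\end{proof}

A \emph{profile} is a function on $[-1,1]$ of the form
\[
\Phi(t)=\sum_{l\ge1}\phi_lt^{2l},\qquad0\le\phi_l\le\frac1{l(2l-1)} .
\]
For $m\in(0,1]$ the function $\Phi_m(t):=I(mt)/m$ is a profile, and so is the sum of any two such functions. For a profile $\Phi$ put
\[
\Delta:=\Phi(1)\in[0,2\log2],\qquad
\sigma:=\min(1,\Delta),\qquad
\cE(\Phi):=\max_{|t|\le1}\bigl(\Phi(t)-\sigma\Psi(t)\bigr).
\]

\begin{lemma}[The exponent of a profile]\label{exponent}
There is a continuous function $\kappa:[0,2\log2]\to[0,\infty)$, positive on $(0,2\log2)$, such that every profile satisfies
\[
\cE(\Phi)\le\frac\Delta2-\kappa(\Delta).
\]
If $\Delta\le1$, then also $\cE(\Phi)\le0.482\,\Delta$.
\end{lemma}

\begin{proof}
The last claim follows from $\Phi(t)\le\Delta t^2$ and Lemma~\ref{psi}. For the first, we show that
\begin{equation}\label{eq:profile}
\Phi(t)-\frac\Delta2=\sum_l\phi_l\Bigl(t^{2l}-\frac12\Bigr)\le\sigma R(t).
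\end{equation}
If $\Delta\le1$, the sum is at most $\Delta(t^2-\frac12)\le\sigma R(t)$. If $\Delta>1$, use $\phi_1\le1$ to write $\phi_l=\phi_l'+\phi_l''$ with nonnegative terms, $\phi_1''=0$ and $\sum\phi_l'=1$. The terms $\phi_l'$ contribute at most $t^2-\frac12$. Since $s-\frac12\le s^2/2$ for all $s$, the terms $\phi_l''$ contribute at most
\[
\sum_{l\ge2}\frac{t^{4l}}{2l(2l-1)}=I(t^2)-\frac{t^4}2 .
\]
This proves \eqref{eq:profile}. We also have $\Phi(t)-\Delta/2\le\Delta/2$, so we may take
\[
\kappa(\Delta):=\min_{|t|\le1}\Bigl[\sigma\Psi(t)-\min\bigl(\sigma R(t),\Delta/2\bigr)\Bigr].
\]
The bracket is jointly continuous in $(\Delta,t)$ and nonnegative. Let $0<\Delta<2\log2$. Then the bracket is positive for $|t|<1$ by Lemma~\ref{psi}, and for $|t|=1$ because $\sigma\log2>\Delta/2$.
\end{proof}

\begin{lemma}[Extrapolation]\label{extrap}
Let $\Phi^1,\dots,\Phi^r$ be profiles, and let $L_1,\dots,L_r\in[n]$. Let $P$ be a polynomial in $r$ variables, of total degree at most $d\le n$, with values in a normed space. Suppose that
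\[
\|P(j_1,\dots,j_r)\|\le\exp\sum_eL_e\Phi^e(1-2j_e/L_e)
\]
for all integers $0\le j_e\le L_e$. Then
\[
\|P(0)\|\le(n+1)^{Cr}\,2^d\exp\sum_eL_e\cE(\Phi^e).
\]
\end{lemma}

\begin{proof}
\emph{One variable.} Fix a profile $\Phi$ and integers $L\ge1$, $a\ge0$. We construct a functional $U_ap=\sum_{z=0}^Lw_zp(z)$ such that $U_ap=p(0)$ whenever $\deg p\le a$, and
\begin{equation}\label{eq:weights}
\sum_{z=0}^L|w_z|\,e^{L\Phi(1-2z/L)}\le(L+1)^C\,2^ae^{L\cE(\Phi)} .
\end{equation}
Let $M$ be the integer with $\sigma L-2<M\le\sigma L$ and $M\equiv a\pmod2$. If $M\le a$, take $U_ap=p(0)$. Then \eqref{eq:weights} holds because
\[
L\Phi(1)\le L\cE(\Phi)+\sigma L\log2\le L\cE(\Phi)+(a+2)\log2 .
\]

Otherwise $M=a+2b$ with $b\ge1$. Put $s=L/M\ge1$, and let $U_a$ be Lagrange extrapolation from the $a+1$ distinct nodes $z_i=\lfloor si\rfloor$, $b\le i\le M-b$. We have $z_i\le si$. For $h=|i-j|\ge1$ we have $\lfloor sh\rfloor\ge h$, and so
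\[
|z_i-z_j|\ge\lfloor sh\rfloor\ge sh\cdot\frac h{h+1} .
\]
The factors $(h+1)/h$ telescope on each side of $j$. Hence $|w_{z_j}|$ is at most $(a+1)^2$ times the left side of \eqref{eq:lagrange}. With $t_j=1-2j/M$, the bound \eqref{eq:trinomial} gives
\[
|w_{z_j}|\le(a+1)^22^ae^{-M\Psi(t_j)}\le4(L+1)^22^ae^{-\sigma L\Psi(t_j)} .
\]
The points $1-2z_j/L$ and $t_j$ differ by at most $2/L$, and $|\Phi'(t)|\le2\artanh|t|$. Therefore
\[
L\Phi(1-2z_j/L)\le L\Phi(t_j)+C\log(L+1).
\]
Summing over $j$ proves \eqref{eq:weights}.

\emph{Several variables.} Let $U_a^e$ be the functional associated with $\Phi^e$ and $L_e$, and set $U^e_{-1}=0$. We use Smolyak's formula \cite{Smolyak}:
\[
P(0)=\sum_{\substack{a_1,\dots,a_r\ge0\\a_1+\dots+a_r\le d}}\ \bigotimes_{e=1}^r\bigl(U^e_{a_e}-U^e_{a_e-1}\bigr)P .
\]
To verify it, take a monomial $\prod j_e^{h_e}$ with $\sum h_e\le d$. A term vanishes unless $a_e\le h_e$ for all $e$. The remaining terms telescope to $\bigotimes_eU^e_{h_e}$, which evaluates the monomial at $0$.

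The formula expresses $P(0)$ as a signed sum of at most $2^r(d+1)^r$ terms $\bigotimes_eU^e_{a_e}P$ with $\sum a_e\le d$. Apply \eqref{eq:weights} to each factor of each term.
\end{proof}

\subsubsection{Adapted labelings}

Here $\Omega$ is either $\{-1,1\}^n$ or $\Omega_n$, and $f:\Omega\to X$ is nonzero of degree at most $d\le n$. Fix an integer $Q\ge3$. From now on, $\lesssim$ denotes an inequality up to a factor $(n+1)^{C(Q)}$.

A \emph{labeling} assigns to each $x\in\{-1,1\}^n$ and $i\in[n]$ a label in $[Q]$ that depends only on $i$ and $x_1,\dots,x_{i-1}$. The coordinates with label $q$ form the \emph{class} $q$ of $x$. Let $n_q$ be its size, and let $s_q$ be the sum of the $x_i$ over it. The \emph{type} of $x$ is $\tau=(n_q,s_q)_{q\in[Q]}$. For any such array put
\[
D(\tau):=\sum_{q:\,n_q>0}n_qI(s_q/n_q)\in[0,n\log2].
\]
We call $m_q:=|s_q|/n_q$ the \emph{bias} of a nonempty class.

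For a type $\tau$ that occurs in $\Omega$, let $S_\tau$ be the set of points of that type. The type determines $\sum x_i$, so $S_\tau\subseteq\Omega$. A point can be reconstructed, coordinate by coordinate, from the sequences of signs in its classes. Hence \eqref{eq:binom} gives
\begin{equation}\label{eq:size}
|S_\tau|\le2^ne^{-D(\tau)} .
\end{equation}
The share of the $L_1$ norm carried by $S_\tau$ is
\[
\nu(\tau):=\sum_{x\in S_\tau}|f(x)|\Big/\sum_{x\in\Omega}|f(x)|\ \le1 .
\]

\begin{lemma}[Choice of the labeling]\label{label}
There is a labeling, depending on $f$ and $Q$, for which
\[
\frac{\|f\|_2}{\|f\|_1}\lesssim e^{n/(2Q)}\max_\tau e^{D(\tau)/2}\nu(\tau).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the probability measure on $\Omega$ proportional to $|f|^2$. Put $p_i=\mu(x_i=1\mid x_1,\dots,x_{i-1})$, with $p_i=1/2$ if the conditioning event is null. Give coordinate $i$ the least label $q\in[Q]$ with $q-1\le Qp_i\le q$. With $\theta_q=q/(Q+1)$ we have
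\[
p_i\le(1+1/Q)\,\theta_q,\qquad1-p_i\le(1+1/Q)(1-\theta_q).
\]
So for $x\in S_\tau$,
\[
\mu(x)\le e^{n/Q}\prod_q\theta_q^{(n_q+s_q)/2}(1-\theta_q)^{(n_q-s_q)/2}\le e^{n/Q}\,2^{-n}e^{D(\tau)},
\]
where the last step maximizes each factor over $\theta_q\in[0,1]$. Since $|f(x)|^2=|\Omega|\,\mu(x)\|f\|_2^2$, we get $|f(x)|\le e^{n/(2Q)}e^{D(\tau)/2}\|f\|_2$. Multiply by $|f(x)|$ and average over $\Omega$ to obtain
\[
\|f\|_2^2\le e^{n/(2Q)}\|f\|_2\|f\|_1\sum_\tau e^{D(\tau)/2}\nu(\tau).
\]
There are at most $(n+1)^{2Q}$ types.
\end{proof}

We now describe the averaging operators. On the cube, a \emph{move} flips one coordinate of a prescribed sign in a prescribed class. On the slice, a move $(q,q')$ flips one $+1$ in class $q$ and one $-1$ in class $q'$. The classes are always those of the starting point.

A \emph{plan} for $\tau$ is a list of at most $Q^2$ moves $e$, together with integers $L_e\ge1$, such that a point of type $\tau$ has enough coordinates to perform every move $e$ a total of $L_e$ times without flipping any coordinate twice. In the constructions below, moves with $L_e=0$ are discarded.

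Suppose that each move $e$ is performed $j_e$ times, where $0\le j_e\le L_e$. Let $u_q$ and $v_q$ be the resulting numbers of positive and negative coordinates to be flipped in class $q$. They are linear in $\mathbf j=(j_e)$. Put
\[
\tau_{\mathbf j}:=(n_q,\ s_q-2u_q+2v_q)_{q\in[Q]},\qquad t_e:=1-2j_e/L_e .
\]

\begin{lemma}[The bound given by a plan]\label{plan}
Fix a labeling, a type $\tau$ and a plan for $\tau$. Suppose that a number $A$ and profiles $\Phi^e$ satisfy
\[
D(\tau_{\mathbf j})\le A+\sum_eL_e\Phi^e(t_e)\qquad\text{for all }\mathbf j .
\]
Then
\[
\nu(\tau)\lesssim2^d\exp\Bigl(A+\sum_eL_e\cE(\Phi^e)-D(\tau)\Bigr).
\]
\end{lemma}

\begin{proof}
Starting from $x\in S_\tau$, flip a uniformly random set of $u_q$ positive coordinates and a uniformly random set of $v_q$ negative coordinates in each class $q$, independently. The result lies in $\Omega$. Let $K_{\mathbf j}(x,y)$ be the probability that it equals $y$. Write
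\[
n_q^\pm=(n_q\pm s_q)/2,\qquad\tilde n_q^+=n_q^+-u_q+v_q,\qquad\tilde n_q^-=n_q^-+u_q-v_q .
\]

Fix $y$. We count the points $x\in S_\tau$ with $K_{\mathbf j}(x,y)>0$. For each $q$, list in increasing order the coordinates $i$ in class $q$ of $x$ with $y_i=1$, and record which of them were flipped. This gives a binary word of length $\tilde n_q^+$ with $v_q$ ones. The coordinates with $y_i=-1$ give in the same way a word of length $\tilde n_q^-$ with $u_q$ ones.

These $2Q$ words determine $x$. Indeed, once $x_1,\dots,x_{i-1}$ are known, so is the label of $i$. This label and $y_i$ select one of the words, and its next unread letter tells us whether $x_i=y_i$.

Every positive value of $K_{\mathbf j}$ equals $\prod_q\binom{n_q^+}{u_q}^{-1}\binom{n_q^-}{v_q}^{-1}$. Therefore, by \eqref{eq:binom},
\begin{equation}\label{eq:column}
\sum_{x\in S_\tau}K_{\mathbf j}(x,y)
\le\prod_q\frac{\binom{\tilde n_q^+}{v_q}\binom{\tilde n_q^-}{u_q}}{\binom{n_q^+}{u_q}\binom{n_q^-}{v_q}}
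=\prod_q\frac{\binom{n_q}{n_q^+}}{\binom{n_q}{\tilde n_q^+}}
\lesssim e^{D(\tau_{\mathbf j})-D(\tau)} .
\end{equation}
Now define
\[
P(\mathbf j):=\Bigl(\sum_{y\in\Omega}K_{\mathbf j}(x,y)f(y)\Bigr)_{x\in S_\tau}\in\ell_1(S_\tau;X).
\]
By Lemma~\ref{symm}, $P$ is a polynomial of total degree at most $d$. We have $\|P(0)\|=\sum_{x\in S_\tau}|f(x)|$, and \eqref{eq:column} gives
\[
\|P(\mathbf j)\|\lesssim e^{D(\tau_{\mathbf j})-D(\tau)}\sum_{y\in\Omega}|f(y)| .
\]
Lemma~\ref{extrap} finishes the proof.
\end{proof}

\subsubsection{The whole cube}

\begin{lemma}\label{cube}
If $f:\{-1,1\}^n\to X$ has degree at most $d$, then $\|f\|_2\le1.96^d\|f\|_1$.
\end{lemma}

\begin{proof}
We may assume $f\ne0$ and $d\le n$. Fix a type $\tau$. For each class with $s_q\ne0$, take the move that flips a coordinate whose sign is that of $s_q$, with $L_q=|s_q|$. This is a plan, since the class has $(n_q+|s_q|)/2\ge|s_q|$ such coordinates. The new sum in class $q$ is $t_qs_q$, so
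\[
D(\tau_{\mathbf j})=\sum_qL_q\Phi_{m_q}(t_q),\qquad\sum_qL_q\Phi_{m_q}(1)=D(\tau).
\]
Since $\Phi_{m_q}(1)\le\log2<1$, Lemmas~\ref{exponent} and~\ref{plan} give $\nu(\tau)\lesssim2^de^{-0.518D(\tau)}$. Put $\theta=0.5/0.518$, so that $2^\theta<1.96$. As $\nu(\tau)\le1$,
\[
\nu(\tau)\le\nu(\tau)^\theta\lesssim1.96^de^{-D(\tau)/2}.
\]
By Lemma~\ref{label},
\[
\|f\|_2\le(n+1)^{C(Q)}e^{n/(2Q)}\,1.96^d\,\|f\|_1 .
\]
Apply this to $f(x^1)\otimes\dots\otimes f(x^N)$, with values in the projective tensor power of $X$. This function has $Nn$ variables, degree at most $Nd$, and pointwise norm $\prod_i|f(x^i)|$. Take $N$th roots, let $N\to\infty$, and then let $Q\to\infty$.
\end{proof}

\subsubsection{Degree proportional to the dimension}

On the slice a move involves two classes, so its profile is a sum $\Phi_m+\Phi_{m'}$. Lemma~\ref{exponent} gives no gain when $m=m'=1$, which is the situation in Remark~\ref{example}. If the other coordinates are numerous and nearly unbiased, we recover a gain by pairing a few of the flips with them.

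\begin{lemma}[Strict gain]\label{gain}
For every $\varepsilon>0$ there is $c(\varepsilon)>0$, independent of $Q$, with the following property. Let $f:\Omega_n\to X$ be nonzero of degree at most $d\le n$. For every labeling and every type $\tau$ in $\Omega_n$ with $\varepsilon n\le D(\tau)\le(\log2-\varepsilon)n$,
\[
e^{D(\tau)/2}\nu(\tau)\lesssim2^de^{-c(\varepsilon)n}.
\]
\end{lemma}

\begin{proof}
Write $D=D(\tau)$. Let $\eta>0$ be a small number, to be chosen in terms of $\varepsilon$ in Case~2. Call a class \emph{intermediate} if $\eta\le m_q\le1-\eta$.

\smallskip
\emph{Case 1: the intermediate classes contain at least $\eta n$ coordinates.} Since $\sum s_q=0$, there are nonnegative integers $L_{(q,q')}$, indexed by the pairs with $s_q>0>s_{q'}$, whose row sums are the $s_q$ and whose column sums are the $|s_{q'}|$. They define a plan. Up to sign, the new sum in a class with $s_q\ne0$ is $\sum_{e\ni q}L_et_e$. By convexity, its contribution to $D(\tau_{\mathbf j})$ is
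\[
n_qI\Bigl(\sum_{e\ni q}\frac{L_e}{|s_q|}\,m_qt_e\Bigr)\le\sum_{e\ni q}L_e\Phi_{m_q}(t_e).
\]
So Lemma~\ref{plan} applies with $A=0$ and $\Phi^{(q,q')}=\Phi_{m_q}+\Phi_{m_{q'}}$. These profiles satisfy $\sum_eL_e\Phi^e(1)=D$.

We have $m/2\le\Phi_m(1)\le m\log2$. Thus a move that involves an intermediate class has $\Phi^e(1)\in J:=[\eta/2,(2-\eta)\log2]$. The numbers $L_e$ of such moves sum to at least $\eta^2n/2$. By Lemma~\ref{exponent},
\[
\sum_eL_e\cE(\Phi^e)\le\frac D2-\frac{\eta^2n}2\min_J\kappa .
\]
The minimum is positive, and the claim follows in this case.

\smallskip
\emph{Case 2: the intermediate classes contain fewer than $\eta n$ coordinates.} Merge the labels $q$ with $s_q>(1-\eta)n_q$ into a new label $1$, those with $s_q<-(1-\eta)n_q$ into a new label $2$, and all others into a new label $3$. As $\tau$ is fixed, this defines another labeling. All points of $S_\tau$ have the same new type $\bar\tau=(\bar n_q,\bar s_q)_{q\le3}$, so $\nu(\tau)\le\nu(\bar\tau)$.

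In the rest of the proof, $o(1)$ denotes quantities that tend to zero as $\eta\to0$ with $\varepsilon$ fixed, uniformly in everything else. Put $h=\min(\bar s_1,-\bar s_2)$. Since $|\bar s_3|\le2\eta n$ and $\bar s_1+\bar s_2+\bar s_3=0$, both $\bar n_1$ and $\bar n_2$ equal $h+o(1)n$. Consequently,
\begin{equation}\label{eq:merged}
D=2h\log2+o(1)n,\qquad D(\bar\tau)=2h\log2+o(1)n .
\end{equation}
For small $\eta$, the assumptions on $D$ now give $h\ge\varepsilon n/2$ and $\bar n_3\ge\varepsilon n$. Class $3$ then has at least $\varepsilon n/4$ coordinates of each sign.

Let $\kappa_0=\min(1,\kappa(\log2))$, $\gamma=\varepsilon\kappa_0/4$ and $\ell=\lfloor\gamma n\rfloor$. The moves $(1,2)$, $(1,3)$, $(3,2)$ with
\[
L_{12}=h-\ell,\qquad L_{13}=L_{32}=\ell
\]
form a plan for $\bar\tau$. The new sum in class $1$ is $(h-\ell)t_{12}+\ell t_{13}+(\bar s_1-h)$, and $0\le\bar s_1-h\le\bar n_1-h$. By convexity, this class contributes to $D(\bar\tau_{\mathbf j})$ at most
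\[
(h-\ell)I(t_{12})+\ell I(t_{13})+(\bar n_1-h)\log2 .
\]
Class $2$ is treated in the same way. The new sum in class $3$ has absolute value at most $2\ell+2\eta n$, so this class contributes at most $4(\gamma+\eta)^2n/\varepsilon=(\gamma\kappa_0+o(1))n$. Hence
\[
D(\bar\tau_{\mathbf j})\le(\gamma\kappa_0+o(1))n+(h-\ell)\,2I(t_{12})+\ell I(t_{13})+\ell I(t_{32}).
\]
By Lemma~\ref{exponent}, $\cE(2I)\le\log2$ and $\cE(I)\le\frac12\log2-\kappa_0$. Lemma~\ref{plan} and \eqref{eq:merged} therefore give
\begin{align*}
\nu(\bar\tau)&\lesssim2^d\exp\bigl((\gamma\kappa_0+o(1))n+h\log2-2\ell\kappa_0-D(\bar\tau)\bigr)\\
&\lesssim2^d\exp\bigl(-D/2-(\gamma\kappa_0-o(1))n\bigr).
\end{align*}
Choose $\eta$ so small that the last $o(1)$ is at most $\gamma\kappa_0/2$.
\end{proof}

\begin{lemma}\label{proportional}
For every $\delta\in(0,1/2)$ there are $C_\delta,c_\delta>0$ such that
\[
\|f\|_2\le C_\delta\,2^de^{-c_\delta n}\|f\|_1
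\]
whenever $n=2k$, $\delta k\le d\le(1-\delta)k$ and $f:\Omega_n\to X$ has degree at most $d$.
\end{lemma}

\begin{proof}
Assume $f\ne0$. Let $\varepsilon=\delta^2/8$, so that $2^{-\delta d}\le e^{-2\varepsilon n}$. Put $c=\min(\varepsilon,c(\varepsilon))$, fix $Q\ge\max(3,1/c)$, and take the labeling from Lemma~\ref{label}. We claim that every type satisfies
\begin{equation}\label{eq:alltypes}
e^{D(\tau)/2}\nu(\tau)\lesssim2^de^{-cn}.
\end{equation}
If $D(\tau)<\varepsilon n$, the left side is at most $e^{\varepsilon n/2}\le2^de^{-\varepsilon n}$.

If $D(\tau)>(\log2-\varepsilon)n$, then $|S_\tau|\le e^{\varepsilon n}$ by \eqref{eq:size}. Lemma~\ref{largest} gives $\nu(\tau)\le e^{\varepsilon n}\binom kb^{-1}$, where $0\le k-2b\le d+1$. Using $e^{D(\tau)/2}\le2^k$, \eqref{eq:binom} and $I(t)\le t^2\log2$, we obtain
\[
e^{D(\tau)/2}\nu(\tau)\lesssim e^{\varepsilon n}\,2^{(d+1)^2/k}\lesssim e^{\varepsilon n}\,2^{(1-\delta)d}\le2^de^{-\varepsilon n}.
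\]

Lemma~\ref{gain} covers the remaining types, so \eqref{eq:alltypes} holds. By Lemma~\ref{label},
\[
\|f\|_2\le(n+1)^{C(Q)}\,2^de^{-cn/2}\|f\|_1 .
\]
Since $Q$ and $c$ depend only on $\delta$, we may take $c_\delta=c/4$.
\end{proof}

\subsubsection{Degree small compared with the dimension}

The random subcubes and their two-point distribution used below are as in \cite[Section~3]{ABSS}. We need a second moment estimate that remains useful when $d$ is a small multiple of $n$.

\begin{lemma}\label{small}
If $1\le d\le n$ and $f:\Omega_n\to X$ has degree at most $d$, then
\[
\|f\|_2\le C\,1.96^d\exp\Bigl(\frac{Cd^2}n\log^2\frac{en}d\Bigr)\|f\|_1 .
\]
\end{lemma}

\begin{proof}
Normalize $\|f\|_2=1$. The space of real functions of degree at most $d$ on $\Omega_n$ has dimension at most $\sum_{i\le d}\binom ni\le(en/d)^d$. It is invariant under permutations of the coordinates, which act transitively on $\Omega_n$. So its reproducing kernel equals the dimension on the diagonal, and is bounded by it in absolute value everywhere. The kernel also reproduces $X$-valued polynomials, which gives $\|f\|_\infty\le(en/d)^d\|f\|_1\le(en/d)^d$.

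Let $\mu=|f|^2/|\Omega_n|$, regarded as a probability measure on the cube, and let $g=2^n\mu$ be its density. By \eqref{eq:binom},
\begin{equation}\label{eq:H}
0\le H:=\log\|g\|_\infty\le\tfrac12\log(2n)+2d\log\frac{en}d\le3d\log\frac{en}d .
\end{equation}

Choose a uniformly random perfect matching of $[n]$. The points whose coordinates have opposite signs on every matched pair form a $k$-dimensional cube inside $\Omega_n$, on which $f$ has degree at most $d$. Let $Z$ be the average of $|f|^2$ over this cube. A uniform point of the random cube is uniform on $\Omega_n$, so $\E Z=1$. Lemma~\ref{cube} and H\"older's inequality give
\begin{equation}\label{eq:Z}
1.96^d\,\|f\|_1\ge\E\sqrt Z\ge(\E Z^2)^{-1/2}.
\end{equation}

Two independent points of the random cube are at Hamming distance $2j$ with probability $2^{-k}\binom kj$. By symmetry, all pairs in $\Omega_n$ at that distance are equally likely. For such a pair, $1-2j/k=\langle x,y\rangle/n$. Using \eqref{eq:binom} and $\binom{2k}k\le4^k/\sqrt{\pi k}$, we get
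\[
\E Z^2=\sum_{x,y}\mu(x)\mu(y)\frac{\binom{2k}k}{2^k\binom k{j(x,y)}}
\le\sum_{x,y}\mu(x)\mu(y)\exp\Bigl(\frac{\log2}{2n}\langle x,y\rangle^2\Bigr).
\]
The last exponential equals $\E e^{\theta\langle x,y\rangle}$, where $\theta=G\sqrt{(\log2)/n}$ and $G$ is a standard Gaussian variable.

For fixed $\theta$, put $\rho=\tanh|\theta|$. Bonami's inequality \cite{Bonami} states that the Fourier--Walsh coefficients of $g$ satisfy $\sum_S\rho^{|S|}\widehat g(S)^2\le\|g\|_{1+\rho}^2$. Since $\|g\|_1=1$, the right side is at most $e^{2|\theta|H}$. Therefore
\[
\sum_{x,y}\mu(x)\mu(y)e^{\theta\langle x,y\rangle}
=(\cosh\theta)^n\sum_S(\tanh\theta)^{|S|}\widehat g(S)^2
\le e^{n\theta^2/2+2|\theta|H}.
\]
As $\log2<1$, it follows that
\[
\E Z^2\le\E\exp\Bigl(\frac{\log2}2G^2+\frac{2H|G|}{\sqrt n}\Bigr)\le Ce^{CH^2/n}.
\]
Combine this with \eqref{eq:H} and \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
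We have $s\log^2(e/s)\to0$ as $s\to0$. So, if $\delta\in(0,1/2)$ is small enough, Lemma~\ref{small} gives $\|f\|_2\le C\,1.98^d\|f\|_1$ whenever $d\le\delta k$. Fix such a $\delta$ with $1-\delta\ge2/\lambda$.

If $n\ge\lambda d$ and $d>\delta k$, then $\delta k\le d\le(1-\delta)k$. Since $n\ge d$, Lemma~\ref{proportional} gives $\|f\|_2\le C_\delta(2e^{-c_\delta})^d\|f\|_1$. The theorem follows with $\beta_\lambda=\max(1.98,\,2e^{-c_\delta})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABSS}
P.~Amireddy, A.~R. Behera, S.~Srinivasan, and M.~Sudan.
A near-optimal polynomial distance lemma over Boolean slices.
arXiv:2507.03193, 2025.

\bibitem{Bonami}
A.~Bonami.
\'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Ann. Inst. Fourier}, 20:335--402, 1970.

\bibitem{Csiszar}
I.~Csisz\'ar.
The method of types.
\emph{IEEE Trans. Inform. Theory}, 44:2505--2523, 1998.

\bibitem{EI}
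A.~Eskenazis and P.~Ivanisvili.
Polynomial inequalities on the Hamming cube.
\emph{Probab. Theory Related Fields}, 178:235--287, 2020.

\bibitem{IX}
P.~Ivanisvili and X.~Xie.
Grokability in five inequalities.
arXiv:2605.05193, 2026.

\bibitem{LeeYau}
T.-Y. Lee and H.-T. Yau.
Logarithmic Sobolev inequality for some models of random walks.
\emph{Ann. Probab.}, 26:1855--1873, 1998.

\bibitem{Lehec}
J.~Lehec.
Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane.
\emph{The Theory of Error-Correcting Codes}.
North-Holland, 1977.

\bibitem{MP}
M.~Minsky and S.~Papert.
\emph{Perceptrons}.
MIT Press, 1969.

\bibitem{Salez}
J.~Salez.
A sharp log-Sobolev inequality for the multislice.
arXiv:2004.05833, 2020.

\bibitem{Smolyak}
S.~A. Smolyak.
Quadrature and interpolation formulas for tensor products of certain classes of functions.
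\emph{Soviet Math. Dokl.}, 4:240--243, 1963.

\bibitem{Spektor}
S.~Spektor.
Restricted Khinchine inequality.
\emph{Canad. Math. Bull.}, 59:204--210, 2016.

\bibitem{Szarek}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Math.}, 58:197--208, 1976.

\end{thebibliography}

\end{document}
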